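# Polar and congruence-invariant Finsler geometries on accretive and sectorial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh and Qiu determined geodesics and the geodesic distance for a family of smooth product-type Finsler metrics on the strictly accretive $n\times n$ matrices. We extend their theorem to all sectorial matrices and to every convex gauge that is symmetric in the magnitude variables and, separately, in the phase variables. We decide when the geodesic is unique, and show that no other continuous Finsler structure on the strictly accretive matrices has the same constant-speed geodesics. For $n\ge2$ none of these metrics is invariant under congruence. We construct a second family that is, and prove the same theorem for it. One of its members is the only locally symmetric Riemannian metric on the strictly accretive matrices that is invariant under congruences and adjoints and equals the logarithmic metric on diagonal matrices. Finally, Ringh and Qiu asked for the geodesics and the distance of the metric $\|A^{-1/2}XA^{-1/2}\|$. We show that for $n\ge 2$ its exponential map and its distance both have Taylor coefficients that are not Liouvillian functions.

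## 1 Introduction

The logarithmic distance between two numbers $e^{x+i\theta}$ and $e^{x'+i\theta'}$ in the right half-plane is the Euclidean distance between $(x,\theta)$ and $(x',\theta')$. It can equally be computed from the two positive numbers $e^{x+\theta}$ and $e^{x-\theta}$, since
$$dx^2+d\theta^2=\tfrac12\,d(x+\theta)^2+\tfrac12\,d(x-\theta)^2 .$$
For matrices, the two sides of this identity lead to different geometries. Ringh and Qiu [17] generalized the left side. They split a strictly accretive matrix into a positive definite part and a unitary part, put a smooth unitarily invariant norm on each, and combined the two norms by a product function. Their main theorem [17, Thm. 4.4] gives a geodesic and the distance between any two such matrices.

Here we remove the smoothness and product assumptions from that theorem, extend it to all sectorial matrices, and add a uniqueness criterion and a converse. We also generalize the right side of the identity. This gives explicit geodesics and distances for metrics that are invariant under every congruence $A\mapsto T^*AT$, as the standard metric on positive definite matrices and the phases of a matrix are.

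The paper is organized as follows. Section 2 fixes notation and recalls earlier work. Section 3 introduces two sets of coordinates on the sectorial matrices. Section 4 contains the main result, Theorem 4.2. In Section 5 we characterize one of the new metrics among locally symmetric Riemannian metrics and use it to define a mean of several matrices. We also show that the metric proposed at the end of [17] has no closed-form geodesics or distance when $n\ge2$, in a sense made precise there. Two technical lemmata are proved in Appendix A.

## 2 Background and notation

We write $\mathbb H_n$, $\mathbb P_n$ and $\mathbb U_n$ for the Hermitian, positive definite and unitary matrices, and $\mathbb A_n=\{A: A+A^*\in\mathbb P_n\}$ for the strictly accretive ones. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$. If $M$ has real spectrum, $\lambda(M)$ is the vector of its eigenvalues in nonincreasing order, and $\operatorname{spr}M=\lambda_1(M)-\lambda_n(M)$. Majorization is denoted by $\prec$, and $\mathbf 1=(1,\dots,1)$. Logarithms and powers are principal.

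If $A^{-1}B$ has no eigenvalue in $(-\infty,0]$, put
$$A\#_tB=A(A^{-1}B)^t,\qquad t\in\mathbb C .$$
This operation commutes with congruences. For $t\in[0,1]$ it is monotone in both arguments on $\mathbb P_n$, and $(aA)\#_t(bB)=a^{1-t}b^t\,A\#_tB$ for $a,b>0$ [5, Ch. 4]. It is also defined on $\mathbb A_n$, since $sA+B$ is invertible for $s\ge0$. There it is Drury's geometric mean and its weighted version [6, 16]. The set $\mathbb A_n$ is a convex cone closed under inversion, so
$$A\#_tB=\frac{\sin\pi t}{\pi}\int_0^\infty s^{t-1}(A^{-1}+sB^{-1})^{-1}\,ds\ \in\ \mathbb A_n\qquad(A,B\in\mathbb A_n,\ 0<t<1).\tag{2.1}$$

### 2.1 Sectorial matrices and their phases

A matrix is *sectorial* if its numerical range omits $0$. The set of such matrices is $\mathbb W_n=\bigcup_{a\in\mathbb R}e^{ia}\mathbb A_n$. Every $A\in\mathbb W_n$ has a unique symmetric polar decomposition $A=PUP$, with $P\in\mathbb P_n$ and $U$ unitary and sectorial [19, Thm. 3.1]. The arguments of the eigenvalues of $U$ are the *phases* of $A$. The map $A\mapsto(P^2,U)$ is a diffeomorphism from $\mathbb A_n$ onto $\mathbb P_n\times(\mathbb A_n\cap\mathbb U_n)$ [17, Prop. 3.3].

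### 2.2 Finsler structures and gauges

By a *Finsler structure* we mean a continuous function on the tangent bundle that, on each tangent space, is convex, positively homogeneous and positive off the origin. It need not be smooth or even. As in [17], a *geodesic* is a shortest piecewise smooth curve.

**Definition 2.1.** A *gauge* is a convex, positively homogeneous function $N$ on $\mathbb R^n\times\mathbb R^n$ that is positive off the origin and invariant under separate permutations of its two vector arguments.

If $x\prec x'$ and $y\prec y'$, then by Rado's theorem [13, Ch. 4] the pair $(x,y)$ is a convex combination of separate permutations of $(x',y')$. Hence
$$N(x,y)\le N(x',y').\tag{2.2}$$
Together with Ky Fan's relation $\lambda(X+Y)\prec\lambda(X)+\lambda(Y)$, this shows that $N(\lambda(X_1),\lambda(X_2))$ is convex on $\mathbb H_n\times\mathbb H_n$.

The structures of [17] correspond to the gauges $\sqrt{\Psi(\Phi_1(x)^2,\Phi_2(y)^2)}$, where $\Phi_1,\Phi_2$ are smooth symmetric gauge functions and $\Psi$ is a product function. Definition 2.1 also admits, for example, all Ky Fan norms of $(x,y)\in\mathbb R^{2n}$ and the norm $\big(|x|^2+|y|^2+(\sum x_j+\sum y_j)^2\big)^{1/2}$.

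Much is known about the factors separately. Shortest curves for unitarily invariant norms are given in [5, Sec. 6.4] for $\mathbb P_n$ and in [4] for $\mathbb U_n$. All shortest curves for the spectral and trace norms are described in [3]. For norms invariant only under conjugation, Larotonda [9] proved local minimality of one-parameter groups and described short paths through the faces of the unit ball. The compact semisimple case is treated in [11], and [10, Sec. 4.1] discusses what is known on $\mathbb U_n$. Our uniqueness criterion is in the spirit of these works. Our converse rests on the link between common geodesics and holonomy invariance, due to Szabó [18] for smooth metrics and to Ohta [15] and Lytchak [14] for general ones.

## 3 The smooth manifold of sectorial matrices

The phases of a sectorial matrix are defined only up to a common multiple of $2\pi$. We therefore work on
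$$\widetilde{\mathbb W}_n=\{(P,\Theta)\in\mathbb P_n\times\mathbb H_n:\ \operatorname{spr}\Theta<\pi\}.$$

**Lemma 3.1.** *The map $(P,\Theta)\mapsto Pe^{i\Theta}P$ is a smooth covering of $\mathbb W_n$ whose fibres are the orbits of $\Theta\mapsto\Theta+2\pi kI$, $k\in\mathbb Z$. It maps $\{\|\Theta\|_{\rm sp}<\pi/2\}$ diffeomorphically onto $\mathbb A_n$.*

*Proof.* By Section 2.1, the set $\{\|\Theta-aI\|_{\rm sp}<\pi/2\}$ is mapped diffeomorphically onto $e^{ia}\mathbb A_n$, and these sets cover $\widetilde{\mathbb W}_n$. Two points $(P,\Theta)$ and $(P',\Theta')$ of one fibre satisfy $P=P'$ and $e^{i\Theta}=e^{i\Theta'}$. Hence $\Theta$ and $\Theta'$ have the same eigenspaces, and corresponding eigenvalues differ by numbers $2\pi k_j$ with $k_j\in\mathbb Z$. Both spreads are less than $\pi$, so the $k_j$ are equal. ∎

We denote a lift $(P_A,\Theta_A)$ of $A$ by the same letter, and put $U_A=e^{i\Theta_A}$ and $\phi(A)=\lambda(\Theta_A)$. For $A\in\mathbb A_n$ the default lift is the one with $\|\Theta_A\|_{\rm sp}<\pi/2$. The matrix versions of $e^{x\pm\theta}$ are
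$$A_\pm=P_Ae^{\pm\Theta_A}P_A\in\mathbb P_n .$$
The map $(P,\Theta)\mapsto Pe^{\pm\Theta}P$ is the classical description of a pair of points in a symmetric space by their midpoint and a tangent vector. Likewise, $(P,\Theta)\mapsto Pe^{i\Theta}P$ is the usual parametrization of the Akhiezer–Gindikin domain [1]. We use the first map to carry a metric to the image of the second.

**Proposition 3.2.** *The map $A\mapsto(A_+,A_-)$ is a diffeomorphism from $\widetilde{\mathbb W}_n$ onto the set of pairs in $\mathbb P_n\times\mathbb P_n$ for which $\operatorname{spr}\log(A_-^{-1}A_+)<2\pi$. Moreover,*
$$A=A_-\#_{(1+i)/2}A_+,\qquad \phi(A)=\tfrac12\log\lambda(A_-^{-1}A_+),\qquad (T^*AT)_\pm=T^*A_\pm T$$
*for invertible $T$, where $T^*AT$ is lifted so as to have the phases of $A$.*

*Proof.* Given $X,Y\in\mathbb P_n$, the matrices $P^{-1}XP^{-1}$ and $P^{-1}YP^{-1}$ are mutually inverse exactly when $P^2Y^{-1}P^2=X$, that is, when $P^2=Y\#_{1/2}X$. So $(P,\Theta)\mapsto(Pe^\Theta P,Pe^{-\Theta}P)$ is a diffeomorphism from $\mathbb P_n\times\mathbb H_n$ onto $\mathbb P_n\times\mathbb P_n$.

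We have $A_-^{-1}A_+=P^{-1}e^{2\Theta}P$ and $A_-\#_zA_+=Pe^{(2z-1)\Theta}P$. This identifies the image and gives the first two formulas. For the third, take the polar decomposition $PT=WP'$. Then $T^*AT$ lifts to $(P',W^*\Theta W)$. ∎

Next we define a relative phase of two lifts $A$ and $B$. Choose $a,b\in\mathbb R$ with $\|\Theta_A-aI\|_{\rm sp}<\pi/2$ and $\|\Theta_B-bI\|_{\rm sp}<\pi/2$. Then $U=e^{-ia}U_A$ and $V=e^{-ib}U_B$ are strictly accretive, and we put
$$Z=Z(A,B)=(b-a)I-i\log(U^*V).$$
Thus $U_Ae^{iZ}=U_B$ and $\operatorname{spr}Z<2\pi$. The admissible pairs $(a,b)$ form a connected set. On each eigenspace of $U_A^*U_B$, the matrix $Z$ is a scalar that is continuous in $(a,b)$ and fixed modulo $2\pi$. Hence $Z$ does not depend on $(a,b)$, and it is smooth in $(A,B)$. For $A,B\in\mathbb A_n$ it equals $-i\log(U_A^*U_B)$.

With the superscripts p for "polar" and c for "congruence", define
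$$L_A^{\rm p}(B)=\big(\log(P_A^{-1}P_B^2P_A^{-1}),\ Z(A,B)\big),$$
$$L_A^{\rm c}(B)=\big(\log(A_+^{-1/2}B_+A_+^{-1/2}),\ \log(A_-^{-1/2}B_-A_-^{-1/2})\big),$$
and, for $t\in[0,1]$,
$$\gamma^{\rm p}(t)=(P_A^2\#_tP_B^2)^{1/2}\;U_Ae^{itZ}\;(P_A^2\#_tP_B^2)^{1/2},\tag{3.1}$$
$$\gamma^{\rm c}(t)=(A_-\#_tB_-)\ \#_{(1+i)/2}\ (A_+\#_tB_+).\tag{3.2}$$
Below, $\bullet$ stands for either p or c.

**Proposition 3.3.** *The map $L_A^\bullet$ is a diffeomorphism from $\widetilde{\mathbb W}_n$ onto an open subset of $\mathbb H_n\times\mathbb H_n$. The curve $\gamma^\bullet$ lies in $\mathbb W_n$ and lifts to a curve from $A$ to $B$ with*
$$L_A^\bullet(\gamma^\bullet(t))=t\,L_A^\bullet(B).$$
*If $A,B\in\mathbb A_n$, then $\gamma^\bullet$ lies in $\mathbb A_n$.*

*Proof.* Consider first p. The local diffeomorphism $B\mapsto(P_B^2,U_B)$ factors smoothly through $L_A^{\rm p}$, so $L_A^{\rm p}$ is a local diffeomorphism. It is injective, because replacing $\Theta_B$ by $\Theta_B+2\pi kI$ adds $2\pi kI$ to $Z$. By (2.1), the unitary matrix $U\#_tV$ is strictly accretive. Hence
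$$\Theta(t)=\big((1-t)a+tb\big)I-i\log(U\#_tV)$$
defines a lift of $\gamma^{\rm p}$. Computing $Z(A,\gamma^{\rm p}(t))$ with the admissible pair $(a,(1-t)a+tb)$ gives $tZ$. In the accretive case take $a=b=0$.

For c, the first claim follows from Proposition 3.2. We have $e^{2\phi_n(A)}A_-\le A_+\le e^{2\phi_1(A)}A_-$, and likewise for $B$. By monotonicity and homogeneity of $\#_t$, the entries of $\frac12\log\lambda\big((A_-\#_tB_-)^{-1}(A_+\#_tB_+)\big)$ lie in
$$\big[(1-t)\phi_n(A)+t\phi_n(B),\ (1-t)\phi_1(A)+t\phi_1(B)\big].$$
This interval has length less than $\pi$, and it lies in $(-\pi/2,\pi/2)$ in the accretive case. So Proposition 3.2 provides a lift with $\gamma^{\rm c}(t)_\pm=A_\pm\#_tB_\pm$, and the remaining claims follow. ∎

## 4 Two families of Finsler metrics and their geodesics

**Definition 4.1.** For a curve $A(t)=PUP$ in $\mathbb W_n$, with a continuous lift and $Q=P^2$, put
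$$v^{\rm p}=\big(\lambda(Q^{-1}\dot Q),\ \lambda(-iU^*\dot U)\big),\qquad v^{\rm c}=\big(\lambda(A_+^{-1}\dot A_+),\ \lambda(A_-^{-1}\dot A_-)\big).$$
For a gauge $N$, define the Finsler structure $F_N^\bullet(A,\dot A)=N(v^\bullet)$.

A change of lift multiplies $A_\pm$ by constants, so the definition does not depend on the lift. If $L_A^\bullet(B)=(M_1,M_2)$, write $\xi^\bullet=(\lambda(M_1),\lambda(M_2))$. Explicitly,
$$\xi^{\rm p}=\big(\log\lambda(P_A^{-2}P_B^2),\ \lambda(Z)\big),\qquad \xi^{\rm c}=\big(\log\lambda(A_+^{-1}B_+),\ \log\lambda(A_-^{-1}B_-)\big).$$
Replacing $\Theta_B$ by $\Theta_B+2\pi kI$ adds $2\pi k\,\omega^\bullet$ to $\xi^\bullet$, where $\omega^{\rm p}=(0,\mathbf 1)$ and $\omega^{\rm c}=(\mathbf 1,-\mathbf 1)$.

**Theorem 4.2.** *Let $N$ be a gauge and let $\bullet\in\{\mathrm p,\mathrm c\}$.*

1. *In $(\mathbb A_n,F_N^\bullet)$, the curve $\gamma^\bullet$ is a constant-speed geodesic from $A$ to $B$, and the distance from $A$ to $B$ is $N(\xi^\bullet)$.*

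2. *In $(\mathbb W_n,F_N^\bullet)$, for any choice of lifts, the distance from $A$ to $B$ is*
$$\min_{k\in\mathbb Z}N(\xi^\bullet+2\pi k\,\omega^\bullet).$$
*For a minimizing $k$, the curve $\gamma^\bullet$ formed with $\Theta_B+2\pi kI$ is a geodesic.*

3. *Let $A\ne B$. In 1), the geodesic is unique up to reparametrization if and only if $\xi^\bullet/N(\xi^\bullet)$ is an extreme point of $\{N\le1\}$. In 2), it is unique if and only if the minimizing $k$ is unique and $\xi^\bullet+2\pi k\,\omega^\bullet$ has this property.*

4. *Conversely, let $F$ be a Finsler structure on $\mathbb A_n$ for which all the curves $\gamma^\bullet$ are constant-speed geodesics. Then $F=F_{N'}^\bullet$ for exactly one gauge $N'$.*

Statement 1), with $\bullet=\mathrm p$ and $N=\sqrt{\Psi(\Phi_1^2,\Phi_2^2)}$, is [17, Thm. 4.4].

*Proof.* We drop the superscript. Let $c$ be a piecewise smooth curve in $\widetilde{\mathbb W}_n$ from $A$ to $B$, and write $L_A(c(t))=(M_1(t),M_2(t))$. Its velocity vector is $v=(\lambda(X_1),\lambda(X_2))$, where
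$$X_\ell=e^{-M_\ell/2}\tfrac{d}{dt}\big(e^{M_\ell}\big)e^{-M_\ell/2}\qquad\text{or}\qquad X_\ell=-ie^{-iM_\ell}\tfrac{d}{dt}\big(e^{iM_\ell}\big)$$
according as the $\ell$th factor is positive definite or unitary. In the second case $\operatorname{spr}M_\ell<2\pi$.

Put $\bar v=\int_0^1v\,dt$. By Lemma A.1, each of the two components of $\xi$ is majorized by the corresponding component of $\bar v$. Hence, by (2.2) and convexity,
$$N(\xi)\le N(\bar v)\le\int_0^1N(v)\,dt=\operatorname{length}(c).\tag{4.1}$$
Along $\gamma$ we have $M_\ell(t)=tM_\ell(1)$, so $X_\ell=M_\ell(1)$ and $v=\xi$. With Proposition 3.3 this proves 1). Every curve in $\mathbb W_n$ from $A$ to $B$ lifts to a curve from the given lift of $A$ to some lift of $B$, and 2) follows.

For 3), different values of $k$ give non-homotopic curves, so it suffices to treat fixed lifts. Suppose that $\xi/N(\xi)$ is extreme and that $c$ is shortest. Then equality holds throughout (4.1). The vector $\xi$ is a convex combination of separate permutations of $\bar v$, all of gauge $N(\xi)$. By extremality it equals one of them. Both vectors have ordered components, so $\xi=\bar v$.

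It follows that $\xi/N(\xi)$ is the mean of $v/N(v)$ for the probability measure $N(v)\,dt/N(\xi)$. By extremality again, $v=a(t)\xi$ almost everywhere, with $a\ge0$ and $\int_0^1a=1$. The equality case of Lemma A.1 gives $M_\ell(t)=\big(\int_0^ta\big)M_\ell(1)$ for $\ell=1,2$. Thus $c$ is a reparametrization of $\gamma$.

If $\xi/N(\xi)$ is not extreme, there is $\zeta\neq0$ with $N(\xi+\varepsilon\zeta)=N(\xi)$ for $|\varepsilon|\le1$. Such a $\zeta$ is not parallel to $\xi$. Write $L_A(B)=(W_\ell\operatorname{diag}(\xi_\ell)W_\ell^*)_{\ell=1,2}$ with $W_\ell$ unitary. Let $z(t)=(z_1(t),z_2(t))$ be the broken line from $0$ through $(\xi+\varepsilon\zeta)/2$ to $\xi$. For small $\varepsilon>0$, the curve
$$L_A^{-1}\big(W_1\operatorname{diag}(z_1(t))W_1^*,\ W_2\operatorname{diag}(z_2(t))W_2^*\big)$$
is defined by Proposition 3.3, and stays in $\mathbb A_n$ in case 1). Its length is $\frac12N(\xi+\varepsilon\zeta)+\frac12N(\xi-\varepsilon\zeta)=N(\xi)$, so it is a second geodesic.

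For 4), equip $\mathbb A_n$ with the Riemannian metric given by the Euclidean gauge. It is locally the product $\mathbb P_n\times\mathbb U_n$ or $\mathbb P_n\times\mathbb P_n$. By 1) and 3), its short geodesic segments are the curves $\gamma$. By Lemma A.2, $F$ is invariant under its parallel transport.

Identify the tangent space at $I$ with $\mathbb H_n\times\mathbb H_n$ through $dL_I$. The holonomy algebra contains the curvature operators. In each factor these are, up to a constant, the maps $X\mapsto[[Y,Y'],X]$ with $Y,Y'\in\mathbb H_n$, and the commutators $[Y,Y']$ span $\mathfrak{su}(n)$. So $F$ at $I$ is invariant under separate unitary similarities of the two components.

Therefore the restriction $N'$ of $F$ to pairs of diagonal matrices is a gauge, and it is the only gauge with $F=F_{N'}$ at $I$. By 1) and Lemma A.2, $F_{N'}$ is also invariant under parallel transport. Hence $F=F_{N'}$ everywhere. ∎

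**Example 4.3.** The distance formula of [17] is not valid on all of $\mathbb W_n$. Take $A=\operatorname{diag}(e^{-3\pi i/4},1)$, $B=A^*$, and the Euclidean gauge. Then $Z=\operatorname{diag}(3\pi/2,0)$, and the $F_N^{\rm p}$-distance in $\mathbb W_2$ is $3\pi/2$, whereas $\|\log(U_A^*U_B)\|=\pi/2$.

We now compare the two families. For a symmetric gauge function $\Phi$, put $N_\Phi(x,y)=\sqrt{(\Phi(x)^2+\Phi(y)^2)/2}$. For Euclidean $\Phi$, the structure $F^{\rm c}_{N_\Phi}$ comes from the Riemannian metric
$$g^{\rm c}=\tfrac12\operatorname{tr}\big[(A_+^{-1}dA_+)^2\big]+\tfrac12\operatorname{tr}\big[(A_-^{-1}dA_-)^2\big],$$
which is locally symmetric and has nonpositive curvature. We denote its distance on $\mathbb A_n$ by $\delta^{\rm c}$.

**Proposition 4.4.**

1. *Every $F_N^{\rm c}$ is invariant under $A\mapsto e^{i\alpha}T^*AT$, for real $\alpha$ and invertible $T$.*
2. *The structure $F^{\rm c}_{N_\Phi}$ is also invariant under $A\mapsto A^*$ and $A\mapsto A^{-1}$. For $A,B\in\mathbb P_n$ its distance in $\mathbb A_n$ is the standard one, $\Phi(\log\lambda(A^{-1}B))$.*
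3. *If $A,B\in\mathbb A_n$ are simultaneously diagonalizable by congruence, then $\gamma^{\rm c}(t)=A\#_tB$ and $\delta^{\rm c}(A,B)^2=\sum_j|\log z_j|^2$, where the $z_j$ are the eigenvalues of $A^{-1}B$.*
4. *If $n\geq 2$, no $F_N^{\rm p}$ is invariant under all congruences.*

*Proof.* The map in 1) sends $A_\pm$ to $e^{\pm\alpha}T^*A_\pm T$. For 2), note that $(A^*)_\pm=A_\mp$ and $(A^{-1})_\pm=(A_\pm)^{-1}$, and that $A_\pm=A$ on $\mathbb P_n$. Statement 3) reduces by congruence to diagonal matrices, where it is a scalar computation.

For 4), take a diagonal unitary $U\in\mathbb A_n$ and a positive diagonal $T$, each with distinct entries. At both $U$ and $TUT$, use the tangent coordinates $(X,Y)=(P^{-1}\dot QP^{-1},-iU^*\dot U)$. In these coordinates the Finsler structure is $N(\lambda(X),\lambda(Y))$ at both points.

For a curve $P_tU_tP_t$ through $U$, take the polar decomposition $P_tT=W_tP_t'$. Congruence by $T$ replaces $P_t^2$ by $TP_t^2T$ and $U_t$ by $W_t^*U_tW_t$. Its differential is therefore
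$$(X,Y)\mapsto(X,\ Y-iU^*[U,\dot W]),\qquad\text{where}\quad \dot WT+T\dot W=\tfrac12[X,T].$$
This is a nontrivial shear. Its powers are unbounded, so it cannot preserve the unit ball. ∎

## 5 An application and some related results

### 5.1 A characterization of the metric $g^{\rm c}$

The next theorem shows that $g^{\rm c}$ is determined by three natural requirements. The Riemannian product metric of [17] satisfies ii) and iii), but i) only for unitary congruences and the adjoint. The Siegel metric $\|H^{-1/2}XH^{-1/2}\|^2$, with $H=(A+A^*)/2$, satisfies i) and iii) but not ii).

**Theorem 5.1.** *The metric $g^{\rm c}$ is the only smooth Riemannian metric on $\mathbb A_n$ that*

*i) is invariant under all congruences and under $A\mapsto A^*$,*

*ii) restricts to $\sum_l|dz_l|^2/|z_l|^2$ on the diagonal matrices $\operatorname{diag}(z_l)$, and*

*iii) is locally symmetric.*

*Proof.* We have seen that $g^{\rm c}$ has these properties. Let $g$ be any metric that has them, and let $\mathcal D$ be the set of matrices $\operatorname{diag}(z_l)\in\mathbb A_n$, with Euclidean coordinates given by $z_l=e^{x_l+i\theta_l}$. Every point of $\mathbb A_n$ is congruent to a point of $\mathcal D$. It therefore suffices to show that i)–iii) determine $g$ at the points of $\mathcal D$.

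*Step 1: splitting the normal bundle.* The diagonal unitary congruences form a torus of isometries with fixed set $\mathcal D$. So $\mathcal D$ is totally geodesic, and it is flat by ii). The nontrivial isotypic components of the torus action are the spaces $V_{jk}=\mathbb CE_{jk}+\mathbb CE_{kj}$, $j<k$, where $E_{jk}$ are the matrix units. These spaces are thus orthogonal to each other and to $\mathcal D$, and parallel along $\mathcal D$. Fix $V=V_{jk}$. The torus acts on $V$ through the complex structure $\mathcal J(X_{jk},X_{kj})=(iX_{jk},-iX_{kj})$, which is orthogonal and parallel.

We use the following standard facts about a totally geodesic flat in a locally symmetric space [7, Chs. IV–VII]. For $H,H'$ tangent to $\mathcal D$ we have $R(H,H')=0$, so parallel transport along $\mathcal D$ does not depend on the path. The operators $R(\cdot,H)H$ commute. On each joint eigenbundle they act as $\alpha(H)^2$ or as $-\alpha(H)^2$, for a linear form $\alpha$. These operators commute with the torus, so $V$ is an orthogonal sum of parallel $\mathcal J$-invariant eigenbundles.

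*Step 2: two Killing fields.* By i), the fields $\eta_Y(A)=Y^*A+AY$ are Killing fields, and $[\eta_Y,\eta_{Y'}]=\eta_{[Y,Y']}$. Put $\eta_+=\eta_{E_{jk}}$ and $\eta_-=\eta_{E_{kj}}$. On $\mathcal D$,
$$\eta_+=z_j(E_{jk}+E_{kj}),\qquad\eta_-=z_k(E_{jk}+E_{kj}).$$
These fields coincide where $z_j=z_k$, and form a $\mathcal J$-complex basis of $V$ where $\theta_j\ne\theta_k$. In particular, in each eigenbundle of $V$ at least one of them has a nonzero component.

Positive diagonal congruences translate $x$ and preserve the eigenbundles. Applying them shows that the norm of each component of $\eta_\pm$ is $e^{\pm(x_j-x_k)/2}$ times a function of $\theta$.

A Killing field satisfies the Jacobi equation along every line in $\mathcal D$. A nonzero component grows exponentially along some line, so the eigenvalue on its eigenbundle is $-\alpha(H)^2$ with $\alpha\neq0$. In a parallel frame, the component $f$ then satisfies $\partial_H^2f=\alpha(H)^2f$ for all $H$. Hence $f=e^\alpha u+e^{-\alpha}u'$ with $u,u'$ parallel.

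Now compare this with the known dependence of the norms on $x$. After choosing the sign of $\alpha$, its $x$-part is $\frac12(x_j-x_k)$, and the components of $\eta_\pm$ are $e^{\pm\alpha}u_\pm$ with $u_\pm$ parallel. Since $\eta_+=\eta_-$ where $z_j=z_k$, we have $u_+=u_-\neq0$, and $\alpha$ vanishes on that set.

A single eigenbundle would make $\eta_+$ and $\eta_-$ proportional. So there are exactly two, each a $\mathcal J$-complex line, and
$$\eta_\pm=e^{\pm\alpha_1}u_1+e^{\pm\alpha_2}u_2,\qquad \alpha_m=\tfrac12(x_j-x_k)+\tfrac{s_m}{2}(\theta_j-\theta_k),\qquad s_1\ne s_2.\tag{5.1}$$

*Step 3: determining the constants.* No normal eigenbundle has $\alpha=0$, so $T_I\mathcal D$ is a maximal abelian subspace. The forms $\pm\alpha_m$, taken over all pairs $j<k$, are therefore the restricted roots of the symmetric space. Inspection of the $x$-parts shows that neither $\alpha_1+\alpha_2$ nor $\alpha_1-\alpha_2$ is a root. In a root system this forces $\alpha_1\perp\alpha_2$, that is, $s_1s_2=-1$.

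The isometry $A\mapsto A^*$ preserves $V$ and acts on $\mathcal D$ by $\theta\mapsto-\theta$. Hence $\{s_1,s_2\}=\{-s_1,-s_2\}$, and so $\{s_1,s_2\}=\{1,-1\}$.

Finally, for $H$ tangent to $\mathcal D$, the Killing equation gives
$$g([\eta_+,\eta_-],H)=g(\nabla_H\eta_+,\eta_-)-g(\nabla_H\eta_-,\eta_+)=2\sum_m|u_m|^2\alpha_m(H).$$
On $\mathcal D$ we have $[\eta_+,\eta_-]=\eta_{E_{jj}-E_{kk}}=2(\partial_{x_j}-\partial_{x_k})$. Thus $\sum_m|u_m|^2\alpha_m=x_j-x_k$, which gives $|u_1|=|u_2|=1$.

The vectors $u_1,\mathcal Ju_1,u_2,\mathcal Ju_2$ are therefore orthonormal, and (5.1) determines the Gram matrix of $\eta_\pm,\mathcal J\eta_\pm$. This determines $g$ on $V$ where $\theta_j\ne\theta_k$, and by continuity at every point of $\mathcal D$. ∎

**Remark 5.2.** For $n\ge2$, the metric $g^{\rm c}$ does not restrict to the bi-invariant metric on $\mathbb A_n\cap\mathbb U_n$. Indeed, this set is the fixed set of the isometry $A\mapsto(A^*)^{-1}$, so it inherits nonpositive curvature. By Theorem 5.1, that feature of the metrics in [17] is incompatible with i)–iii).

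### 5.2 A geometric mean of several matrices

A least-squares mean of strictly accretive matrices is suggested in [17, Sec. 6] for the metrics considered there. For $g^{\rm c}$, the corresponding problem reduces to two Karcher means in $\mathbb P_n$.

**Proposition 5.3.** *Let $A_1,\dots,A_m\in\mathbb A_n$, and let $w_j>0$ with $\sum_jw_j=1$. Let $\Lambda_\pm$ be the weighted Karcher mean of $(A_1)_\pm,\dots,(A_m)_\pm$. Then*
$$G=\Lambda_-\#_{(1+i)/2}\Lambda_+$$
*is the unique minimizer of $\sum_jw_j\,\delta^{\rm c}(\cdot,A_j)^2$ on $\mathbb A_n$. It commutes with congruences, and $\phi(G)\prec\sum_jw_j\phi(A_j)$.*

*Proof.* In the coordinates of Proposition 3.2 the objective splits into two terms, and its unique minimizer over $\mathbb P_n\times\mathbb P_n$ is $(\Lambda_+,\Lambda_-)$.

The Karcher mean of matrices $X_j\in\mathbb P_n$ is characterized by $\sum_jw_j\log(\Lambda^{-1/2}X_j\Lambda^{-1/2})=0$. Hence it commutes with exterior powers, and scaling each $X_j$ by $c_j>0$ scales it by $\prod_j c_j^{w_j}$. It is also monotone in each argument [12].

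We use the exterior power method of Ando and Hiai [2]. If $\sigma_j$ is the sum of the $k$ largest phases of $A_j$, then $\wedge^k(A_j)_+\le e^{2\sigma_j}\wedge^k(A_j)_-$, with equality for $k=n$. Therefore
$$\wedge^k\Lambda_+\le e^{2\sum_jw_j\sigma_j}\wedge^k\Lambda_-,$$
again with equality for $k=n$. This says that $\frac12\log\lambda(\Lambda_-^{-1}\Lambda_+)\prec\sum_jw_j\phi(A_j)$. In particular, $(\Lambda_+,\Lambda_-)$ represents a matrix in $\mathbb A_n$, namely $G$. Equivariance follows from uniqueness and Proposition 4.4. ∎

### 5.3 On a question of Ringh and Qiu

The paper [17] ends by asking for the form of the geodesics and the distance of the Riemannian metric
$$g_A(X,X)=\|A^{-1/2}XA^{-1/2}\|^2\tag{5.2}$$
on $\mathbb A_n$. We show that no formulas like those of Theorem 4.2 exist for it. The idea of finding such an obstruction in the variational equation along a special solution is that of Morales-Ruiz and Ramis [20].

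A function of one variable $t$ is *Liouvillian* if it lies in a differential field obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic elements, primitives and exponentials of primitives. Put
$$K=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B(r,s)=e^{r(K\cosh s+J\sinh s)}\oplus I_{n-2}.$$

**Theorem 5.4.** *Let $n\ge2$, and let $\operatorname{Exp}$ and $\delta$ be the exponential map and the distance of (5.2).*

1. *If $r>0$, $s\ne0$ and $B(r,s)\in\mathbb A_n$, then $t\mapsto I\#_tB(r,s)$ is not a geodesic.*
2. *We have $\operatorname{Exp}_I\big(t(K+\varepsilon J)\oplus0\big)=B(t,0)+\varepsilon\,y(t)\,(J\oplus0)+O(\varepsilon^2)$, where*
$$\ddot y=\tanh^2(t/2)\,y,\qquad y(0)=0,\quad\dot y(0)=1.\tag{5.3}$$
*The function $y$ is not Liouvillian.*
3. *For small $r>0$, we have $\delta(I,B(r,s))=\sqrt2\,\big(r+\frac12h(r)s^2+O(s^4)\big)$, and the function $h$ is not Liouvillian.*

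*Proof.* Unitary similarities, transposition, complex conjugation and inversion are isometries of (5.2). For $n\geq3$, the fixed set of the similarities by $I_2\oplus W$, $W\in\mathbb U_{n-2}$, is the Riemannian product $\{A\oplus zI\}$. So $\mathbb A_2\oplus I_{n-2}$ is totally geodesic. Since the distance in 3) is taken inside a normal ball at $I$, we may assume that $n=2$.

The isometries $A\mapsto\bar A$, $A\mapsto KA^{\mathsf T}K$ and $A\mapsto J(A^{\mathsf T})^{-1}J^{-1}=A/\det A$ have as common fixed set a totally geodesic surface. It consists of the real matrices in $\mathbb A_2$ with determinant $1$ and $A_{12}=-A_{21}$. The map $(r,s)\mapsto B(r,s)$ gives coordinates on this surface near the curve $r>0$, $s=0$.

Let $\Omega=K\cosh s+J\sinh s$ and $\Omega'=K\sinh s+J\cosh s$. Then $\Omega^2=I$ and $\Omega\Omega'=-\Omega'\Omega$. Hence $B=I\cosh r+\Omega\sinh r$, and
$$B^{-1/2}\,dB\,B^{-1/2}=\Omega\,dr+\Omega'\sinh r\,ds .$$
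The induced metric is therefore given by
$$\tfrac12g=\cosh2s\,(dr^2+\sinh^2r\,ds^2)+2\sinh2s\,\sinh r\,dr\,ds.\tag{5.4}$$
The Euler–Lagrange equation for $s$ is
$$\frac{d}{dt}\big(\cosh2s\sinh^2r\,\dot s+\sinh2s\sinh r\,\dot r\big)=\sinh2s\,(\dot r^2+\sinh^2r\,\dot s^2)+2\cosh2s\sinh r\,\dot r\dot s .$$
A curve with $r=t$ and $s$ constant has constant speed. For such a curve the equation reads $(\cosh t-1)\sinh2s=0$, which proves 1). The curve $r=t$, $s=0$ is a Riemannian geodesic, since it is fixed by transposition.

Linearizing the equation along this geodesic gives
$$\frac{d}{dt}(\sinh^2t\,\dot s)=2(1-\cosh t)\,s .$$
The variation in 2) has no $r$-component, because transposition changes the signs of $\varepsilon$ and $s$. Also $\partial_sB(t,0)=J\sinh t$. So $y=s\sinh t$, and the last equation becomes (5.3).

With $\tau=\tanh(t/2)$, the differential equation in (5.3) becomes the associated Legendre equation
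$$\frac{d}{d\tau}\Big((1-\tau^2)\frac{dy}{d\tau}\Big)+\Big(4-\frac{4}{1-\tau^2}\Big)y=0 .$$
Its singular points $1,-1,\infty$ are regular, with exponent differences $2,2,\sqrt{17}$.

Kimura's theorem [8] concerns second-order Fuchsian equations with three singular points and exponent differences $a,b,c$. Such an equation is solvable by Liouvillian functions only if one of the numbers $\pm a\pm b\pm c$ is an odd integer, or the triple belongs to one of the fifteen families of Schwarz's list. In each of those families at least two differences are non-integer rationals. Neither alternative holds here.

By reduction of order, one nonzero Liouvillian solution would make all solutions Liouvillian. Moreover, each of $t$ and $\tau$ is Liouvillian in the other. So no nonzero solution of $\ddot y=\tanh^2(t/2)\,y$ is Liouvillian. This proves 2).

In a normal ball at $I$, the function $f=\delta(I,B(r,s))/\sqrt2$ is smooth for $r>0$, even in $s$, and equal to $r$ for $s=0$. It satisfies the eikonal equation of (5.4),
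$$\cosh2s\,\Big(f_r^2+\frac{f_s^2}{\sinh^2r}\Big)-\frac{2\sinh2s}{\sinh r}\,f_rf_s=1 .$$
Comparing coefficients of $s^2$ gives $h'+(h/\sinh r-2)^2=2$. Consequently
$$w=\coth r+\frac{h-2\sinh r}{\sinh^2r}\qquad\text{satisfies}\qquad w'+w^2=\tanh^2(r/2).$$
If $h$ were Liouvillian, then $\exp\int w$ would be a nonzero Liouvillian solution of the equation in (5.3). This proves 3). ∎

**Remark 5.5.** Consider a finite formula built from arithmetic operations, adjoints, eigenvalues, and scalar or matrix exponentials, logarithms and powers. Suppose that each step is analytic in $(r,s)$ near some point $(r_0,0)$. Each step preserves the property that all Taylor coefficients in $s$ are Liouvillian in $r$. For eigenvalues this follows from the Newton–Puiseux theorem, and for matrix functions from Cauchy's formula and the residue theorem. By Theorem 5.4, no such formula gives $\delta(I,B(r,s))$ when $r_0>0$ is small. The same argument, in the variables $(t,\varepsilon)$, excludes such a formula for the geodesics.

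## 6 Conclusions

The theorem of Ringh and Qiu extends to all sectorial matrices and to all gauges. On $\mathbb A_n$, these gauges exhaust the continuous Finsler structures with the same constant-speed geodesics. The same results hold for a second family, which is invariant under congruence and contains the metric characterized in Theorem 5.1. In contrast, for $n\ge2$ the metric (5.2) already leads to non-Liouvillian functions along a diagonal geodesic.

A natural next case is $\|P_A^{-1}XP_A^{-1}\|^2$. This metric is invariant under congruence and restricts to the standard metrics on both $\mathbb P_n$ and $\mathbb A_n\cap\mathbb U_n$. By Theorem 5.1 and Remark 5.2, it is not locally symmetric for $n\ge2$. We do not know its geodesics.

## Appendix A. Technical results from Section 4

**Lemma A.1.** *Let $M:[0,1]\to\mathbb H_n$ be piecewise smooth with $M(0)=0$. Let either $X=e^{-M/2}\frac{d}{dt}(e^M)e^{-M/2}$, or $X=-ie^{-iM}\frac{d}{dt}(e^{iM})$ with $\operatorname{spr}M(t)<2\pi$ for all $t$. Then*
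$$\lambda(M(1))\prec\int_0^1\lambda(X)\,dt .$$
*If $\lambda(X(t))=a(t)\lambda(M(1))$ almost everywhere, with $a\ge0$ and $\int_0^1a=1$, then $M(t)=b(t)M(1)$, where $b(t)=\int_0^ta$.*

*Proof.* Work in an ordered orthonormal eigenbasis of $M(t)$, with eigenvalues $\mu_j$. The formula for the derivative of the exponential gives $X_{jk}=\kappa(\mu_j-\mu_k)\dot M_{jk}$, where
$$\kappa(u)=\frac{\sinh(u/2)}{u/2}\qquad\text{or}\qquad\kappa(u)=\frac{1-e^{-iu}}{iu},$$
respectively. In both cases $\kappa(0)=1$ and none of these factors vanishes.

The function $S_k(t)=\sum_{j\le k}\lambda_j(M(t))$ is Lipschitz. Let $t$ be an interior point where $S_k$ and $M$ are differentiable, and let $E$ be the projection onto the first $k$ basis vectors. By Ky Fan's maximum principle, $S_k(t')-\operatorname{tr}(EM(t'))$ is nonnegative, and it vanishes at $t'=t$. Hence
$$\dot S_k=\operatorname{tr}(E\dot M)=\sum_{j\le k}X_{jj}\le\sum_{j\le k}\lambda_j(X),$$
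with equality for $k=n$. Integration proves the first claim.

Under the second hypothesis, the integrated inequalities are equalities. So the pointwise ones are equalities almost everywhere. Thus $\lambda(M(t))=b(t)\lambda(M(1))$ and $X_{jj}=\lambda_j(X)=a\,\lambda_j(M(1))$. Comparing Frobenius norms shows that $X$ is diagonal. Hence so is $\dot M$, and $b\dot M=\dot bM$ almost everywhere. It follows that $M/b$ is constant on the interval where $b>0$. Where $b=0$, we have $M=0$. ∎

The next lemma is a version of the results in [14, 15]. We include a proof because our Finsler structures need not be even.

**Lemma A.2.** *Let $F$ be a Finsler structure on a Riemannian manifold. Suppose that, locally, all sufficiently short Riemannian geodesic segments are $F$-shortest and have constant $F$-speed. Then $F$ is invariant under parallel transport.*

*Proof.* Let $c$ be a compact Riemannian geodesic segment. Identify the tangent spaces along $c$ by parallel transport, and put $w=\dot c$ and $F_t=F(c(t),\cdot)$.

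For $v$ in a bounded set and $0<|h|\le\varepsilon$ small, let $q_\pm=\operatorname{Exp}_{c(t)}(\pm\varepsilon v)$ and $m=c(t+h)$. Then, uniformly,
$$\operatorname{Exp}_m^{-1}q_\pm=\pm\varepsilon v-hw+O(|h|\varepsilon^2).$$
Indeed, the error is a smooth function of $(\varepsilon v,hw)$ that vanishes when either argument does. It has no bilinear term, because the Christoffel symbols vanish at the centre of normal coordinates.

The segment from $q_-$ to $q_+$ has $F$-length $2\varepsilon F_t(v)$. It is no longer than the broken geodesic through $m$. Since $F$ is locally uniformly Lipschitz on the fibres,
$$2F_t(v)\le F_{t+h}\big(v+\tfrac h\varepsilon w\big)+F_{t+h}\big(v-\tfrac h\varepsilon w\big)+C|h|\varepsilon .$$
Let $\rho\ge0$ be smooth with compact support, and put $f(t)=\int F_t(v)\rho(v)\,dv$. Integrating against $\rho$, and moving the second difference onto $\rho$, gives
$$f(t)\le f(t+h)+C'\big(h^2/\varepsilon^2+|h|\varepsilon\big).$$
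Take $\varepsilon=|h|^{1/3}$. The same estimate holds with $t$ and $t+h$ exchanged, so $|f(t+h)-f(t)|\le2C'|h|^{4/3}$. Hence $f$ is constant. Since $\rho$ is arbitrary, $F_t$ does not depend on $t$. For general piecewise smooth curves the claim follows by approximation with broken geodesics. ∎
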